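# StreamErase: Near-Optimal Certified Online Unlearning of Unlimited Requests via Layered Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Online unlearning removes training batches while SGD is still running. LMCleaner (Xu et al., 2026) certifies one such removal using about $n=1/(1-\gamma)$ Hessian-vector products, where $\gamma$ is the contraction factor of SGD. Its error bound has a linearization floor that grows quadratically with the number of removed batches. We present StreamErase, which serves an unlimited stream of requests with no floor and no accumulation of error. For step size $\eta$ and smoothness $L$, it tracks the retrained model to within a fraction $\alpha$ of one SGD update, in root mean square, using $\tilde O(n\min\{1,\sqrt{\eta L}/\alpha\})$ gradients per request. A second algorithm certifies the whole sequence of releases against an adaptive requester, with $\varepsilon=0$ and a noise level independent of the number of requests. As $\eta\to0$, the amortized cost per request falls from order $\eta^{-1}$ to $\tilde O(\eta^{-1/2})$ for the first guarantee and $\tilde O(\eta^{-2/3})$ for the second. We prove that both exponents are optimal, even for quadratic losses.

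## 1. Introduction

A long training run may receive many deletion requests before it ends. Each asks for the model that SGD would have produced had certain past batches been skipped.

Xu et al. (2026) answer a request by propagating the skipped update through $K$ linearized steps. If updates have norm at most $u$ and the Hessians are $\rho$-Lipschitz, their Theorem 5.1 bounds the error by

$$
\frac{\eta\rho}{2}\,\frac{1-\gamma^K}{1-\gamma}\,u^2+2\gamma^Ku. \tag{1}
$$

Their Theorem 5.2 hides this error with Gaussian noise. Making (1) smaller than $\alpha u$ takes $K\gtrsim n\log(2/\alpha)$, where $n=1/(1-\gamma)$. For $\nu$-strongly convex losses $n\ge1/(\eta\nu)$, so the window is long when the step size is small.

Three obstacles arise for a stream of requests. 1) Errors accumulate. After $q$ removals, the first term of (1) becomes $n\eta\rho q^2u^2/2$ (their Corollary D.12). 2) Repair is expensive. Each removal makes the stored trajectory obsolete, and recomputing it takes about $n$ gradients. 3) Certificates compose. Hiding $q$ independently released errors by the standard Gaussian mechanism multiplies the noise by about $\sqrt q$.

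StreamErase recomputes the trajectory only occasionally. Between recomputations it stacks sparse random corrections whose errors have conditional mean zero, even though SGD is nonlinear. For certification, it samples from the law of the noisy retrained model without computing that model.

Our contributions are as follows.

- **Accuracy.** For any number of requests, the root-mean-square error stays below $\alpha u$ at a cost of $\tilde O(n\min\{1,(\eta L/\alpha^2)^{1/2}\})$ per request. No Hessian continuity is needed (Theorem 5.1).
- **Certification.** The joint law of all releases is within total variation $\delta$ of noisy retraining, for adaptive requests and a fixed noise level $\alpha u$. The cost obeys a cube-root law. No subspace assumption is needed (Theorem 5.3).
- **Optimality.** Both laws have matching lower bounds, up to logarithmic factors, against all randomized algorithms. The lower bounds count precomputation (Theorem 5.4).

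## 2. Related Work

Exact unlearning usually changes the learner, for example by sharding (Bourtoule et al., 2021) or by making it stable in total variation (Ullah et al., 2021). We keep ordinary SGD as the reference.

Approximate unlearning along the SGD trajectory is closest to our work. Hara et al. (2019) introduced the linearized influence recursion. HFR (Qiao et al., 2025) evaluates it in advance for every sample, with precomputation quadratic in the dataset size. LMCleaner evaluates a truncation on demand. DeltaGrad (Wu et al., 2020) passes over the cached path with a quasi-Newton approximation. Each of these propagates every removal through a full window of steps. Gunn (2026) predicts scalar measurements of the retrained model from a sketch, under a condition on derivatives of all orders. We recover the parameter vector itself under curvature bounds.

Sequential and adaptive requests were studied by Neel et al. (2021) and Gupta et al. (2021). Recent work treats error accumulation in second-order updates (Shang et al., 2026), Gaussian mechanisms for whole transcripts (Kuang & Xia, 2026), and long-run guarantees for noisy descent (Benarroch et al., 2026). Kaplan et al. (2026) relate unlearning to retroactive algorithms. To our knowledge, the cost of maintaining the output of a given SGD run under many deletions has not been determined before.

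Our tools have earlier sources. The layer schedule is the binary counter of Bentley and Saxe (1980). Sampling gradient differences comes from SVRG (Johnson & Zhang, 2013), and allocating samples across levels from multilevel Monte Carlo (Giles, 2008). Randomly thinning a product of evolution steps appears in Campbell (2019). The sampler of Lemma A.7 is Poisson rejection sampling (Beskos & Roberts, 2005), in the clipped form used by Chen et al. (2026). Lemma A.8 is a standard rotation-invariance argument; compare Simchowitz et al. (2018). What is new is the analysis of layered replay for nonlinear SGD and the two tight cost laws.

## 3. Preliminaries and Problem Definition

### 3.1. Preliminaries

Step $t$ has a mini-batch loss $L_t:\mathbb R^p\to\mathbb R$ and a learning rate $\eta_t\le\eta$. For a set $D$ of skipped steps, define

$$
F_t^D(\theta)=\begin{cases}\theta,&t\in D,\\ \theta-\eta_t\nabla L_t(\theta),&t\notin D,\end{cases}
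\qquad
\theta_D^{[t+1]}=F_t^D(\theta_D^{[t]}),
$$

starting from a common $\theta^{[0]}$. This is the batch-skip counterfactual of Xu et al.

The curvature lies in $[\nu,L]$, every executed step is a $\gamma$-contraction, and gradients along counterfactual runs have norm at most $G$. Appendix A.1 states these assumptions formally. We write

$$
u=\eta G,\qquad h=\eta L,\qquad n=\frac1{1-\gamma},\qquad \kappa=\frac L\nu .
$$

Thus $u$ bounds one update and $n$ is the memory length of SGD. We fix $\alpha\in(0,1]$ throughout. Constants in $O(\cdot)$ are absolute.

### 3.2. Certified Unlearning

Two laws $P,Q$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$ (Guo et al., 2020).

**Definition 3.1 (Certified release and transcript).** Suppose that a request arrives at time $\tau$ and that $D$ is the set requested so far. The *reference release* is $\theta_D^{[\tau]}+\mathcal N(0,\sigma^2I)$, with fresh noise at each request. A release is $(\varepsilon,\delta)$-certified if it is indistinguishable from its reference. The *transcript* is $(\varepsilon,\delta)$-certified if this holds for the joint law of all requests and releases, for every requester that chooses events based on earlier releases.

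### 3.3. Problem Definition

The input is a stream of training steps and requests, each request naming a past step. The stream is *oblivious* if it is fixed independently of the algorithm's coins.

As in LMCleaner, the algorithm may store the trajectory and evaluate past losses. One *evaluation* is a gradient or a Hessian-vector product of one $L_t$. We minimize the expected number of evaluations.

## 4. Design of StreamErase

### 4.1. Sparse Replay

Let $y$ approximate the trajectory for a set $D'$, and let $D\supseteq D'$. We approximate the trajectory for $D$ by $y+z$. Draw independent $\xi_t\sim\mathrm{Bernoulli}(\pi)$, set $z^{[0]}=0$, and define

$$
z^{[t+1]}=z^{[t]}+
\begin{cases}
0,&t\in D',\\
\eta_t\nabla L_t(y^{[t]}),&t\in D\setminus D',\\
-\dfrac{\eta_t\xi_t}{\pi}\big(\nabla L_t(y^{[t]}+z^{[t]})-\nabla L_t(y^{[t]})\big),&t\notin D.
\end{cases} \tag{2}
$$

Nothing is evaluated before the first step of $D\setminus D'$, or at a retained step with $\xi_t=0$.

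### 4.2. Layered Replay

**Key Insight.** If each step of $y$ is an SGD step in conditional expectation, then so is each step of $y+z$. Corrections can therefore be stacked, and their variances simply add. A correction for $m$ removals has variance $O(m^2u^2h/\pi)$. Small corrections can be very sparse, and a full replay is needed only about once per $\alpha/\sqrt h$ requests.

Let $M=2^J$ be the largest power of two not exceeding $\max\{1,\alpha/(8\sqrt h)\}$. Set

$$
W=\lceil n\log(4n/\alpha)\rceil,\qquad \pi_j=2^{-3(J-j)/2}\quad(0\le j\le J). \tag{3}
$$

Requests for old steps wait until they become relevant, and are then *activated*. Let $A_i$ be the set of the first $i$ activated steps. Node $i$ stores a trajectory $y_i$ that approximates $\theta_{A_i}$.

The *level* of $i\ge1$ is the largest $j\le J$ with $2^j\mid i$, and its *parent* is $i'=i-2^j$. Multiples of $M$, including $0$, are *roots*. The *chain* of $i$ consists of $i$ and its successive parents, ending at the first root. The non-root nodes of a chain have distinct levels, and $i'$ belongs to the chain of $i-1$.

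**Algorithm 1: Layered replay.** Start with $i=0$ and $D=A_0=\emptyset$.

1. *Training step.* Extend each node in the chain of $i$ by one step. Use SGD for the root and (2) for the others, parents first.
2. *Request.* Add the requested step to $D$. While one of the last $W$ steps outside $A_i$ belongs to $D$, repeat the following. (If there are fewer than $W$ such steps, consider all of them.)
   - Activate the latest such step and increment $i$.
   - If $i$ is a root, compute $y_i=\theta_{A_i}$ by exact replay from $y_{i'}$, starting at $\min(A_i\setminus A_{i'})$.
   - Otherwise let $j$ be the level of $i$. Set $y_i=y_{i'}+z_i$, where $z_i$ follows (2) with $(y,D',D,\pi)=(y_{i'},A_{i'},A_i,\pi_j)$ and fresh coins.
3. *Output.* At time $\tau$, return $\widehat\theta^{[\tau]}=y_i^{[\tau]}$.

Only the current chain is kept, and each correction is stored only where it changes. After $T$ steps the expected storage is $O(Tp)$, as in LMCleaner.

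### 4.3. Certified Release

**Key Insight.** Bounded unbiased estimates of a vector suffice to sample a Gaussian centered at that vector. Sparse replay of the *linearized* recursion gives such estimates. The nonlinear remainder is small, so the sampler rarely needs to compute it.

For request $i$, set

$$
\chi=\frac h{\alpha^2}+\frac{n\eta\rho u}{\alpha},\qquad
\delta_i=\frac{\delta}{i(i+1)},\qquad
\Lambda_i=\log\frac{3n}{\alpha\delta_i}, \tag{4}
$$

and let $W_i=\lceil n\Lambda_i\rceil$ and $M_i=\max\{1,\lfloor(\chi\Lambda_i)^{-1/3}\rfloor\}$.

**Algorithm 2: Certified release with $\sigma=\alpha u$.** Keep a set $A\subseteq D$, initially empty, and the exact log $\theta_A$. Training extends this log. At request $i$, arriving at time $\tau$, update $D$ and proceed as follows.

1. Let $s$ be the $W_i$-th last step outside $D$, or $s=0$ if there is none. Let $P=(D\setminus A)\cap[s,\tau)$.
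2. If $|P|\ge M_i$, replace $A$ by $A\cup P$, replay the log from $s$, and set $P=\emptyset$.
3. If $P=\emptyset$, release $\theta_A^{[\tau]}+\mathcal N(0,\sigma^2I)$.
4. Otherwise write $\theta_{A\cup P}^{[\tau]}-\theta_A^{[\tau]}=\bar x+r$, where $\bar x$ is the linearized deviation defined in (8). Using Lemma A.7, independently sample $\mathcal N(\bar x,\sigma^2I/2)$ and $\mathcal N(r,\sigma^2I/2)$, each to total variation $\delta_i/3$. Release their sum plus $\theta_A^{[\tau]}$.

## 5. Theoretical Analysis

The assumptions and proofs are in Appendix A.

### 5.1. Approximation Error Bound

**Theorem 5.1 (Accuracy under unlimited requests).** *Under Assumptions A.1 and A.2, for every oblivious stream and after every event, Algorithm 1 satisfies*

$$
\mathbb E\,\|\widehat\theta^{[\tau]}-\theta_D^{[\tau]}\|^2\le\alpha^2u^2 .
$$

*Over $T$ training steps and $q$ requests, its expected number of gradient evaluations, including training, is*

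$$
O\!\left(T+q\,n\min\Big\{1,\frac{\sqrt h}{\alpha}\Big\}\log\frac{4n}{\alpha}\right).
$$

The accuracy $\alpha$ can be arbitrarily small, and the error does not depend on $q$ or $\rho$. Replacing the deterministic bound (1) by a randomized one is unavoidable at this cost (Remark A.9).

### 5.2. Certified Unlearning

**Corollary 5.2 (Each release).** *Let $\varepsilon,\delta\in(0,1)$. In the setting of Theorem 5.1, running $\lceil8\log(1/\delta)\rceil$ copies of Algorithm 1 suffices to make every release $(\varepsilon,2\delta)$-certified with $\sigma=6\alpha u\sqrt{2\log(1.25/\delta)}/\varepsilon$.*

**Theorem 5.3 (Whole transcript).** *Under Assumptions A.1–A.3, for every $\delta\in(0,1)$, the transcript of Algorithm 2 is $(0,\delta)$-certified with $\sigma=\alpha u$. The requests may be adaptive and infinite in number. Beyond the one gradient of each training step, the first $q$ requests use*

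$$
O\!\left(q\,n\Lambda_q\min\{1,(\chi\Lambda_q)^{1/3}\}\right)
$$

*evaluations in expectation.*

The noise depends on neither $q$ nor $\delta$. Both enter the cost per request only through logarithms.

### 5.3. Lower Bounds

In the next theorem, the algorithm receives the original log for free and may know the requests in advance. Its memory and arithmetic are unlimited. Let $Q$ count all its other evaluations, whether made before or after the requests.

**Theorem 5.4 (Optimality).** *There are absolute constants $c_0,n_0>0$ with the following property. Let the step size be a constant $\eta\le1/L$, let $\kappa\ge2$, and let $n=1/(\eta\nu)\ge n_0$. Consider algorithms for quadratic losses, in any dimension, that satisfy Assumptions A.1 and A.2.*

*(a) Suppose that an algorithm has the accuracy of Theorem 5.1. For every integer $q\in[129/\sqrt h,\,n/4]$, some instance with at most $n/2$ steps and at most $q$ requests forces*

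$$
\mathbb E Q\ge c_0\,q\,n\min\{1,(h/\alpha^2)^{1/2}\}.
$$

*(b) Suppose that an algorithm's transcript is $(1,0.01)$-certified with $\sigma=\alpha u$. Then for some $q\ge1$, a one-dimensional instance with $q$ oblivious requests forces*

$$
\mathbb E Q\ge c_0\,q\,n\min\{1,(h/\alpha^2)^{1/3}\}.
$$

Part (a) matches Theorem 5.1 in $\eta,\nu,L$ and $\alpha$, up to one logarithm. It allows as many requests as training steps, up to a constant factor, so moving work into training cannot avoid it.

For constant $\eta\le1/L$ we have $\chi=\eta\,(L/\alpha^2+\rho G/(\nu\alpha))$. Part (b) therefore always matches the exponent of $\eta$ in Theorem 5.3. It matches all parameters, up to logarithms, when $\alpha\rho G\le L\nu$.

## 6. Capability and Efficiency Comparison

Table 1 compares the proved guarantees. We report no experiments.

*Table 1. Guarantees for constant step size as $\eta\to0$, with the other parameters fixed.*

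| Method | Cost per request | Guarantee after $q$ removals | Lipschitz Hessian |
|---|---|---|---|
| Full replay of the window | $\tilde\Theta(\eta^{-1})$ | Error $\alpha u$ | Not needed |
| LMCleaner | $\tilde\Theta(\eta^{-1})$ | Error $\rho q^2u^2/(2\nu)$ plus a tail term | Needed |
| Algorithm 1 | $\tilde O(\eta^{-1/2})$, optimal | Root-mean-square error $\alpha u$ | Not needed |
| Algorithm 2 | $\tilde O(\eta^{-2/3})$, optimal | $(0,\delta)$-certified transcript, $\sigma=\alpha u$ | Needed |

## 7. Conclusion

The output of SGD can be maintained under unlimited deletions, to less than the size of one update. For small step sizes, each request costs a vanishing fraction of a replay of the relevant history. The optimal fraction follows a square-root law for accuracy and a cube-root law for certification of the whole transcript.

## Impact Statement

These methods may reduce the cost of honoring frequent deletion requests. The certificates cover released models only. The internal log contains information about deleted data and must be protected.

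# A. Detailed Theoretical Analysis

## A.1. Assumptions

**Assumption A.1 (Curvature).** Each $L_t$ is twice continuously differentiable, with $\nu I\preceq\nabla^2L_t\preceq LI$ and $\nu>0$. The rates satisfy $0<\eta_t\le\eta<2/L$, and

$$
\gamma:=\sup_t\max\{|1-\eta_t\nu|,\,|1-\eta_tL|\}<1 .
$$

**Assumption A.2 (Bounded updates).** Requests come from a set $\mathcal T$ of steps, and $\|\nabla L_t(\theta_D^{[t]})\|\le G$ for all $t$ and all $D\subseteq\mathcal T$.

**Assumption A.3 (Hessian continuity).** Each $\nabla^2L_t$ is $\rho$-Lipschitz.

Assumptions A.1 and A.3 are Assumptions C.3 and C.2 of Xu et al. Assumption A.2 extends their public update bound to the counterfactual runs.

Assumption A.1 has three standard consequences. Every executed step is $\gamma$-Lipschitz, so every $F_t^D$ is nonexpansive. Also $1/n\le\eta\nu\le h$. Finally, gradients are cocoercive:

$$
\langle\theta-\theta',\nabla L_t(\theta)-\nabla L_t(\theta')\rangle\ge\tfrac1L\|\nabla L_t(\theta)-\nabla L_t(\theta')\|^2. \tag{5}
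$$

## A.2. Approximation Error Bounds

**Lemma A.4 (Old requests).** *Suppose that $D,D'\subseteq\mathcal T$ agree on $[s,\tau)$, and that this interval contains at least $W\ge1$ steps outside $D$. Then $\|\theta_D^{[\tau]}-\theta_{D'}^{[\tau]}\|\le2nu\,e^{-W/n}$.*

*Proof.* Strong convexity of $L_s$ and Assumption A.2 give $\|\theta_D^{[s]}-\theta_{D'}^{[s]}\|\le2G/\nu\le2nu$. Both runs then apply the same maps. At least $W$ of these contract by $\gamma\le e^{-1/n}$. ∎

For an oblivious stream, the sets $A_i$ are deterministic. We may therefore regard every node as defined at all times, with independent coins, regardless of when its values are computed. Let $\mathcal F_t$ be generated by the coins of all nodes at steps before $t$. Each $y_i^{[t]}$ is $\mathcal F_t$-measurable.

For a non-root node $k$ of level $j$, define

$$
\Delta_{k,t}=\mathbf 1[t\notin A_k]\big(\nabla L_t(y_k^{[t]})-\nabla L_t(y_{k'}^{[t]})\big),\qquad
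V_{k,t}=\frac{\eta_t^2}{\pi_j}\|\Delta_{k,t}\|^2 .
$$

Non-root nodes exist only if $M\ge2$. In that case $h<1$ and $M\le h^{-1/2}$, so $\pi_j\ge M^{-3/2}\ge h$.

**Lemma A.5 (Variances add across layers).** *For every node $i$ and time $\tau$,*

$$
\mathbb E\|y_i^{[\tau]}-\theta_{A_i}^{[\tau]}\|^2\le\sum_k\sum_{t<\tau}\mathbb EV_{k,t},
$$

*where $k$ ranges over the non-root nodes in the chain of $i$.*

*Proof.* We first show that

$$
\mathbb E[y_i^{[t+1]}\mid\mathcal F_t]=F_t^{A_i}(y_i^{[t]}). \tag{6}
$$

This holds for roots. Assume it for $i'$, and abbreviate $y=y_{i'}^{[t]}$ and $z=z_i^{[t]}$. There are three cases in (2).

- If $t\in A_{i'}$, both $y$ and $z$ have mean increment zero.
- If $t\in A_i\setminus A_{i'}$, their mean increments are $-\eta_t\nabla L_t(y)$ and $\eta_t\nabla L_t(y)$, which cancel.
- If $t\notin A_i$, their mean increments sum to $-\eta_t\nabla L_t(y+z)$.

This proves (6).

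Given $\mathcal F_t$, the fluctuation of $y_i^{[t+1]}$ is a sum of independent centered terms, one for each $k$. Their second moments are at most $V_{k,t}$. By (6) and nonexpansiveness,

$$
\mathbb E\|y_i^{[t+1]}-\theta_{A_i}^{[t+1]}\|^2\le\mathbb E\|y_i^{[t]}-\theta_{A_i}^{[t]}\|^2+\sum_k\mathbb EV_{k,t}.
$$

Summing over $t$ completes the proof. ∎

**Lemma A.6 (Variance of one layer).** *Let $k$ be a non-root node of level $j$, and let $B=\sum_{t\in A_k\setminus A_{k'}}\eta_t\|\nabla L_t(y_{k'}^{[t]})\|$. Then $\sum_t\mathbb EV_{k,t}\le(h/\pi_j)\,\mathbb EB^2$.*

*Proof.* At a step $t\notin A_k$, the effective rate $\eta_t\xi_t/\pi_j$ is at most $1/L$. Expanding the square and using (5) gives

$$
\|z_k^{[t+1]}\|^2\le\|z_k^{[t]}\|^2-\frac{\eta_t\xi_t}{\pi_jL}\|\Delta_{k,t}\|^2. \tag{7}
$$

Let $B_t$ be the part of $B$ contributed by steps before $t$. Then $\|z_k^{[t]}\|\le B_t$. Hence a step in $A_k\setminus A_{k'}$ raises $\|z_k\|^2$ by at most $B_{t+1}^2-B_t^2$. These increases total at most $B^2$, so the subtracted terms in (7) also total at most $B^2$.

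Since $\xi_t$ is independent of $\Delta_{k,t}$, taking expectations gives $\sum_t\eta_t\mathbb E\|\Delta_{k,t}\|^2\le L\,\mathbb EB^2$. Multiply by $\eta/\pi_j$ and use $\eta_t\le\eta$. ∎

*Proof of Theorem 5.1.*

**Step 1: Error of the nodes.** We show by induction on $i$ that $\mathbb E\|y_i^{[t]}-\theta_{A_i}^{[t]}\|^2\le\alpha^2u^2/4$ for all $t$. Roots are exact.

Let $k$ be a non-root node of level $j$ in the chain of $i$. Its parent satisfies the induction hypothesis. Each of the $2^j$ terms of $B$ therefore has root mean square at most $u+h\alpha u/2\le2u$. Minkowski's inequality gives $\mathbb EB^2\le4^{j+1}u^2$. By Lemmas A.5 and A.6, the mean squared error of node $i$ is at most

$$
\sum_{j<J}\frac{4^{j+1}u^2h}{\pi_j}
=4u^2hM^2\sum_{l=1}^{J}2^{-l/2}
\le10u^2hM^2\le\frac{\alpha^2u^2}4 .
$$

**Step 2: Inactive requests.** After every event, either $A_i=D$ or the last $W$ steps outside $A_i$ are also outside $D$. In the second case, $A_i$ and $D$ agree from the earliest of those steps onward. Lemma A.4 and (3) give $\|\theta_{A_i}^{[\tau]}-\theta_D^{[\tau]}\|\le\alpha u/2$. Together with Step 1, this proves the error bound.

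**Step 3: Cost.** Extending a chain by one training step costs at most $1+2\sum_{j<J}\pi_j=O(1)$ in expectation.

Let $\tau_i$ be the time of the $i$-th activation, with $\tau_0=0$. When a step is activated, fewer than $W$ unactivated steps follow it. So at time $\tau_i$, at most $W+\tau_i-\tau_{i'}$ steps outside $A_i$ follow $\min(A_i\setminus A_{i'})$. Creating a node of level $j\le J$ thus has expected cost at most

$$
2^j+2\pi_j(W+\tau_i-\tau_{i'}).
$$

Each request is activated at most once. There are at most $q/2^j$ nodes of level $j$, and their intervals $(i',i]$ are disjoint. The total creation cost is therefore at most

$$
\sum_{j\le J}\Big(q+2\pi_j\big(qW2^{-j}+T\big)\Big)=O\big(q(J+1)+qW/M+T\big).
$$

Finally, $M^2\le n\le W$ gives $J+1\le M\le W/M$, and $1/M\le\min\{1,16\sqrt h/\alpha\}$. ∎

*Proof of Corollary 5.2.* By Markov's inequality, each copy is within $2\alpha u$ of the target with probability at least $3/4$. By Hoeffding's inequality, a strict majority are this close with probability at least $1-\delta$. Select a copy within $4\alpha u$ of a strict majority of the copies, or any copy if there is none. On the majority event, its error is at most $6\alpha u$. Release it with $\mathcal N(0,\sigma^2I)$ noise.

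For $\varepsilon<1$, two Gaussians with covariance $\sigma^2I$ and means at distance at most $d$ are $(\varepsilon,\delta)$-indistinguishable if $\sigma\ge d\sqrt{2\log(1.25/\delta)}/\varepsilon$ (Dwork & Roth, 2014, Theorem A.1). Apply this conditionally on the coins. The exceptional event adds at most $\delta$ in each direction. ∎

## A.3. Proof of Certified Unlearning (Theorem 5.3)

**Lemma A.7 (Gaussian sampling from unbiased estimates).** *Let $Y$ be a random vector with $\|Y\|\le B$, let $\sigma>0$, and let $0<\delta\le1/4$. Put $\Lambda=\log((2+B/\sigma)/\delta)$ and $w=4\sqrt\Lambda\,B/\sigma$. One can sample within total variation $\delta$ of $\mathcal N(\mathbb EY,\sigma^2I)$ using $O(w+w^2)$ independent copies of $Y$ in expectation.*

*Proof.* First consider a random vector $X$ with $\|X\|\le b\le1$ and mean $\mu$. Draw $\psi\sim\mathcal N(0,I)$ and $k\sim\mathrm{Poisson}(2)$. Using fresh copies $X_1,\dots,X_k$, accept $\psi$ with probability

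$$
\prod_{l=1}^k\frac{1+\operatorname{clip}\langle\psi,X_l\rangle}2,
$$

where clip is projection onto $[-1,1]$. Repeat until a proposal is accepted.

Let $a(\psi)=\mathbb E_X\operatorname{clip}\langle\psi,X\rangle$. Given $\psi$, the acceptance probability is $e^{a(\psi)-1}\ge e^{-2}$. So at most $2e^2$ copies are used in expectation.

Relative to $\mathcal N(0,I)$, the output has density proportional to $e^{a(\psi)}$. The law $\mathcal N(\mu,I)$ has density proportional to $e^{\langle\psi,\mu\rangle}$, with normalizer at least $1$. Their total variation distance is therefore at most

$$
\mathbb E\big|e^{a(\psi)}-e^{\langle\psi,\mu\rangle}\big|
\le\big(e^2+e^{2b^2}\big)^{1/2}\big(\mathbb E|a(\psi)-\langle\psi,\mu\rangle|^2\big)^{1/2},
$$

by the mean value theorem and Cauchy–Schwarz. For a standard normal $Z$, Jensen's inequality and the Gaussian tail bound give

$$
\mathbb E|a(\psi)-\langle\psi,\mu\rangle|^2\le\mathbb E(b|Z|-1)_+^2
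\le\int_0^\infty4s\,e^{-(1+s^2)/(2b^2)}\,ds=4b^2e^{-1/(2b^2)}.
$$

The distance is thus at most $8b\,e^{-1/(4b^2)}$.

The lemma is trivial for $B=0$. Otherwise take $b=1/(4\sqrt\Lambda)$, $m=\lceil w^2\rceil$ and $X=Y/(\sigma\sqrt m)$. Draw $m$ independent samples as above and return $\sigma/\sqrt m$ times their sum. Exact samples would give exactly $\mathcal N(\mathbb EY,\sigma^2I)$. Since $m\le16\Lambda(2+B/\sigma)^2$ and $\Lambda\ge\log8$, the total error is at most

$$
8mb\,e^{-4\Lambda}\le32\sqrt\Lambda\,e^{-2\Lambda}\delta^2\le\delta .
$$

For $w\ge1$ this uses $O(w^2)$ copies. For $w<1$ we have $m=1$, and we instead let $X=Y/(\sigma w)$ with probability $w$ and $X=0$ otherwise. The mean is unchanged and $\|X\|\le b$. Only $O(w)$ copies of $Y$ are then needed in expectation. ∎

*Proof of Theorem 5.3.* Condition on the history up to request $i$. It determines $A$, $P$ and the log.

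**Step 1: Linear part and remainder.** Suppose that line 4 is reached. Then $1\le|P|<M_i$, so $M_i\ge2$ and $h\le\chi<1$. Let $x^{[t]}=\theta_{A\cup P}^{[t]}-\theta_A^{[t]}$. Nonexpansiveness and Assumption A.2 give $\|x^{[t]}\|\le M_iu$.

With $H_t=\nabla^2L_t(\theta_A^{[t]})$, define $\bar x^{[s]}=0$ and

$$
\bar x^{[t+1]}=
\begin{cases}
\bar x^{[t]},&t\in A,\\
\bar x^{[t]}+\theta_A^{[t]}-\theta_A^{[t+1]},&t\in P,\\
(I-\eta_tH_t)\bar x^{[t]},&\text{otherwise}.
\end{cases} \tag{8}
$$

Put $\bar x=\bar x^{[\tau]}$ and $r=x^{[\tau]}-\bar x$. The true deviation obeys the first two cases exactly. It obeys the third up to a Taylor remainder of norm at most $\eta\rho M_i^2u^2/2$. Since $\|I-\eta_tH_t\|\le\gamma$, summing a geometric series gives

$$
\|r\|\le n\eta\rho M_i^2u^2/2. \tag{9}
$$

**Step 2: Sampling the two parts.** In (8), replace $\eta_t$ by $\eta_t\xi_t/h$, with independent $\xi_t\sim\mathrm{Bernoulli}(h)$, and call the endpoint $Y$. Independence gives $\mathbb EY=\bar x$. Every matrix applied has norm at most $1$, because $\eta_t/h\le1/L$. Hence $\|Y\|\le M_iu$. One copy of $Y$ costs at most $hW_i$ evaluations in expectation.

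In both applications of Lemma A.7 the logarithm is $O(\Lambda_i)$, because $M_i\le n$ and $\chi M_i^2\le1$. Sampling around $\bar x$ thus costs $O(hW_i\Lambda_iM_i^2/\alpha^2)$.

For the remainder, apply the lemma to the constant vector $r$ with the bound (9). Compute $r$ only if the sampler asks for a copy. This takes at most $2W_i$ evaluations and is done at most once. It happens with probability at most $\min\{1,O(w+w^2)\}=O(w)$, where $w=O(\sqrt{\Lambda_i}\,n\eta\rho uM_i^2/\alpha)$.

The expected cost of line 4 is therefore

$$
O(W_i\,\chi\Lambda_iM_i^2)=O\big(W_i\min\{1,(\chi\Lambda_i)^{1/3}\}\big).
$$

**Step 3: Replays.** During the first $q$ requests, each replay in line 2 costs at most $W_q$ and adds at least $M_q$ steps to $A$. Their total cost is at most $qW_q/M_q$. Together with Step 2, this proves the cost bound.

**Step 4: Certification.** The conditional law of release $i$ is within $2\delta_i/3$ of $\mathcal N(\theta_{A\cup P}^{[\tau]},\sigma^2I)$. Either $A\cup P=D$, or Lemma A.4 applies to these two sets with window $W_i$. Gaussians with covariance $\sigma^2I$ and means at distance $d$ are within total variation $d/(2\sigma)$. Replacing the mean by $\theta_D^{[\tau]}$ thus adds at most $ne^{-W_i/n}/\alpha\le\delta_i/3$.

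Couple the real and reference interactions, using the same coins for the requester. While their histories agree, release $i$ can be coupled to differ with probability at most $\delta_i$. The transcripts differ with probability at most $\sum_i\delta_i=\delta$. ∎

## A.4. Proof of the Lower Bounds (Theorem 5.4)

Here $\gamma=1-1/n$ and $h=\kappa/n\le1$. Put $N=\lfloor n/4\rfloor\ge n/8$.

**Carrier steps.** Both constructions use steps whose deletion adds a chosen vector. Assign a unit vector $v_t$ to each such step. Choose points $o_t$ with $o_{t+1}=o_t-(u/2)v_t$, ending at the origin, and start training at the first of them. Set

$$
L_t(\theta)=\tfrac\nu2\|\theta-o_t\|^2+\tfrac G2\langle v_t,\theta\rangle .
$$

The original run follows $o_t$. Executing the step multiplies the deviation $x=\theta-o_t$ by $\gamma$, and skipping it adds $(u/2)v_t$. Moreover,

$$
\eta\|\nabla L_t(\theta)\|\le\|x\|/n+u/2. \tag{10}
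$$

The carriers are followed by $N$ *hidden steps*, whose losses are random quadratics minimized at the origin. The original log stays at the origin and reveals nothing about them.

**Lemma A.8 (Learning many rotations).** *Let $O_1,\dots,O_N$ be independent Haar orthogonal $R\times R$ matrices. An algorithm makes $Q$ adaptive queries $(k,a,c)\mapsto(O_ka,O_k^\top c)$ and outputs matrices $\widehat O_k$. Then*

$$
\sum_k\mathbb E\|\widehat O_k-O_k\|_F^2\ge NR-2\,\mathbb EQ .
$$

*Proof.* Assume $\mathbb EQ<\infty$ and fix the algorithm's coins. Let $U_k$ be the span of the vectors $a$ and the answers $O_k^\top c$ in all queries with index $k$. The answers determine $O_k$ on $U_k$.

Given the answers, the matrices are independent, and $O_k$ restricted to $U_k^\perp$ is a uniform isometry onto $(O_kU_k)^\perp$. This follows by induction on the products revealed. Each product reveals the image or preimage of at most one new unit vector under that isometry. A uniform isometry conditioned on one such pair is uniform between the orthogonal complements.

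The restriction has conditional mean zero and squared Frobenius norm $R-\dim U_k$. The conditional mean squared error of $\widehat O_k$ is at least this number. Finally, $\sum_k\dim U_k\le2Q$. ∎

*Proof of part (a).*

**Step 1: Construction.** Let $m=\lceil128\alpha/\sqrt h\rceil\le q$ and $R=\lfloor q/m\rfloor$, so that $Rm\le N$. Write $\theta=(a,c_1,\dots,c_N)$, with each block in $\mathbb R^R$.

Use $R$ groups of $m$ consecutive carriers, numbered backward in time. Group $g$ has direction $e_g$ in block $a$. The carriers form $\mathcal T$. With $O_k$ as in Lemma A.8, hidden step $k$ has loss

$$
\tfrac\nu2\|\theta\|^2+\tfrac L8\|c_k-\kappa^{-1/2}O_ka\|^2 .
$$

Its curvature lies between $\nu$ and $\nu+\frac L4(1+1/\kappa)\le L$. One evaluation of it can be answered with one query of Lemma A.8.

In every counterfactual run, $c_k=0$ before hidden step $k$. That step sets $c_k=\frac14\sqrt{h/n}\,O_ka$, multiplies $a$ by $1-\frac5{4n}$, and multiplies the other blocks by $\gamma$. If $a_0$ is the value of $a$ after the carriers, the final blocks are therefore

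$$
c_k=\lambda_kO_ka_0,\qquad \lambda_k\ge\tfrac14\sqrt{h/n}\,\big(1-\tfrac{5N}{4n}\big)\ge\tfrac18\sqrt{h/n}, \tag{11}
$$

with known scalars $\lambda_k$.

**Step 2: Bounded updates.** For any $D\subseteq\mathcal T$, each coordinate of the deviation during the carriers lies in $[0,mu/2]$. The hidden steps do not increase its norm. Hence at all times

$$
\|x\|\le\sqrt R\,mu/2\le\sqrt{nm}\,u/4\le nu/8 .
$$

By (10), carrier updates have norm at most $u$. Since $mh\le129$, hidden updates have norm at most

$$
\Big(\frac5{4n}+\frac14\sqrt{h/n}\Big)\|x\|\le\frac{5u}{32}+\frac{\sqrt{mh}}{16}\,u\le u .
$$

So Assumption A.2 holds.

**Step 3: Decoding.** After training, request groups $1,2,\dots,R$ in order. Once $g$ groups are deleted, $a_0=(mu/2)(e_1+\dots+e_g)$.

Subtract the output after group $g-1$ from the output after group $g$, using $0$ as the output for group $0$. This estimates the difference of the targets with mean squared error at most $4\alpha^2u^2$. By (11), block $k$ of that difference is $(\lambda_kmu/2)\,O_ke_g$, and $\lambda_kmu/2\ge8\alpha u/\sqrt n$. Dividing by these coefficients gives columns $\widehat O_ke_g$ with

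$$
\sum_k\mathbb E\|(\widehat O_k-O_k)e_g\|^2\le n/16\le N/2 .
$$

Sum over $g$ and apply Lemma A.8. This gives $\mathbb EQ\ge NR/4\ge qn/(64m)$ on average over the matrices, and hence for some fixed choice of them. The claim follows from $m\le129\max\{1,\alpha/\sqrt h\}$. ∎

*Proof of part (b).*

**Step 1: Construction.** Fix a large absolute constant $C$ and then a small absolute constant $h_0\le1/2$. We may assume $h\le h_0$ by replacing $L$ with $\min\{L,h_0/\eta\}$. This restricts the class of instances, changes $h$ by at most a constant factor, and keeps $\kappa\ge2$ when $n\ge2/h_0$.

Let $m=\lceil C(\alpha^2/h)^{1/3}\rceil$. For small $h_0$ we have $mh\le1$. In dimension one, use these steps in order:

- $m$ idle steps with loss $\frac\nu2(\theta-\theta^{[0]})^2$;
- $m$ carriers with direction $1$;
- $N$ hidden steps, each independently having loss $L\theta^2/2$ with probability $1/\kappa$ and $\nu\theta^2/2$ otherwise.

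Let $\mathcal T$ be the first $2m$ steps. Deviations are at most $mu/2$, so every update is at most $hmu/2+u/2\le u$.

After training, request the carriers and then the idle steps. Thus $q=2m$. Let $S$ be the number of hidden steps with curvature $L$. The last $m$ reference releases have the common mean

$$
x(S)=\frac{mu}2\gamma^N\vartheta^S,\qquad \vartheta=\frac{1-h}\gamma\in[1-h,\,1-h/2].
$$

**Step 2: Certification gives an estimator.** The average of those $m$ reference releases misses $x(S)$ by more than $3\alpha u/\sqrt m$ with probability below $0.003$. By certification, the average of the algorithm's releases does so with probability below $0.003e+0.01<0.02$.

**Step 3: Estimation needs many evaluations.** Since $\mathbb ES\le1/(4h)$, we have $\Pr[S>1/h]\le1/4$. For integers $0\le S\le1/h$, the values $x(S)$ are spaced at least

$$
\frac{mu}2\cdot\frac34\cdot\frac14\cdot\frac h2=\frac{3muh}{64}
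$$

apart. An interval of length $6\alpha u/\sqrt m$ therefore contains at most $1+128\,C^{-3/2}h^{-1/2}$ of them.

Reveal the curvature of each hidden step that the algorithm evaluates, and condition on these values and on its coins. If $Q\le N/2$, the remaining part of $S$ is binomial with variance at least $N/(4\kappa)\ge1/(32h)$. A binomial variable with variance $v$ takes each value with probability at most $v^{-1/2}$, here at most $6\sqrt h$. Comparing with Step 2,

$$
0.98\le\Pr[Q>N/2]+\tfrac14+6\sqrt h+768\,C^{-3/2}.
$$

Choose $C$ and $h_0$ so that the last two terms total at most $0.2$. Then $\mathbb EQ\ge N/4\ge n/32$ on average, and hence on some fixed instance. Since $q=O(\max\{1,(\alpha^2/h)^{1/3}\})$, the claim follows. ∎

**Remark A.9 (Randomness is necessary).** In the setting of Theorem 5.4 with $\alpha\le0.01$, a deterministic algorithm with error $\alpha u$ needs at least $n/16$ evaluations for one request. Use one carrier followed by $N$ hidden steps of curvature $\nu$. If fewer than $N/2$ hidden steps are evaluated, change the others to curvature $2\nu$. The output is unchanged, but the target moves by at least $\frac38(1-e^{-1/16})u>0.02u$.

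# B. Limitations and Future Work

First, our costs are expected and amortized. An individual request can trigger a full replay, and Algorithm 1 increases the training cost by a constant factor. Second, the saving is in the regime $\eta L\ll\alpha^2$. Outside it, Theorem 5.4 rules out a saving for constant steps $\eta\le1/L$. Third, Theorem 5.1 assumes an oblivious stream, and we do not know whether its cost is attainable when noiseless outputs are shown to an adaptive requester. Fourth, Theorem 5.4(b) concerns independent reference noise and charges all extra work to the requests. Correlated noise, or extra work charged to training, may permit a smaller cost. Finally, like the theorems of Xu et al., our results assume strongly convex batch losses and do not certify general neural networks.
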